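# Sharp Rates for the Discrete Brezis-Ekeland Principle

Claude

*Autonomous unpublished manuscript*

We consider gradient flows of convex functionals in Hilbert spaces, with finite initial energy and square integrable forcing. Stefanelli proved that time-discrete trajectories converge strongly in $H^1$ if the time-steps and the values of a coercive discrete Brezis-Ekeland functional tend to zero. Under the same assumptions, we replace this qualitative statement by an error estimate with an absolute constant, valid for every trajectory and every partition. Its order is optimal, in the worst-case sense, over classes of data defined by arbitrary concave moduli of continuity. The coercive part of the functional can be dropped, with no loss in the rate, if the trajectory is passed through an explicit linear filter. We also prove Mosco convergence of the discrete functionals.

*Keywords:* Gradient flow, Brezis-Ekeland principle, Euler method, optimal error estimate, time regularity, Mosco convergence

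*2020 Mathematics Subject Classification:* 35K55, 47J35, 65M15, 49J45

## 1. Introduction

Let $H$ be a real Hilbert space with scalar product $(\cdot,\cdot)$ and norm $|\cdot|$. Throughout, $\phi:H\to(-\infty,\infty]$ is convex, proper, and lower semicontinuous, $u_0\in D(\phi)$, and $f\in L^2(0,T;H)$. We study approximations of the solution $u\in H^1(0,T;H)$ of the *gradient flow*

$$u'+\partial\phi(u)\ni f\quad\text{a.e. in }(0,T),\qquad u(0)=u_0.\tag{1}$$

Fix a partition $0=t^0<\dots<t^N=T$, with steps $\tau^i=t^i-t^{i-1}$ and diameter $\tau=\max_i\tau^i$, and values $f^1,\dots,f^N\in H$ approximating $f$. For $v=(v^0,\dots,v^N)\in H^{N+1}$, let $\widehat v$ be the piecewise affine interpolant and set

$$\delta v^i=\frac{v^i-v^{i-1}}{\tau^i},\qquad \xi^i=f^i-\delta v^i.$$

The *backward Euler scheme* requires

$$v^0=u_0,\qquad \xi^i\in\partial\phi(v^i)\quad\text{for }i=1,\dots,N.\tag{2}$$

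The Fenchel gap $\Lambda(x,y)=\phi(x)+\phi^*(y)-(x,y)$ is nonnegative and vanishes exactly when $y\in\partial\phi(x)$. The discrete Brezis-Ekeland functionals of *Stefanelli* [13] are $J_N$ and $K_N=E_N^++J_N$, where

$$\begin{aligned}
J_N(v)&=\sum_{i=1}^N\tau^i\Lambda(v^i,\xi^i)+\frac12|v^0-u_0|^2,\\
E_N(v)&=\phi(v^N)-\phi(u_0)-\sum_{i=1}^N\tau^i(\xi^i,\delta v^i).
\end{aligned}\tag{3}$$

Both $J_N$ and $K_N$ vanish precisely at the solution of (2).

The main result of that paper, [13, Thm. 4.1], states that $\widehat v\to u$ strongly in $H^1(0,T;H)$ whenever $\tau\to0$, the discrete forcing converges in $L^2$, and $K_N(v)\to0$. Its proof is by compactness and gives no rate. Our purpose is to determine how large the error can be for a given value of $K_N$.

The answer involves a modulus $\Theta$, defined in (12) from the data alone, which satisfies $\Theta(0+)=0$ for all admissible data. In this introduction the $f^i$ are the local means of $f$. General $f^i$ are treated in Section 4.

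> **(Error estimate)** There is an absolute constant $C$ such that, for every partition, every $v\in H^{N+1}$, and every $h\in[\tau,T]$,
> $$\int_0^T|\widehat v'-u'|^2\le 2K_N(v)+C\left(\frac{J_N(v)}h+\Theta(h)^2\right).\tag{4}$$

If $\Theta(h)=O(h^s)$ with $0<s\le1/2$, and $K_N(v)\le1$, it follows that

$$\|\widehat v-u\|_{H^1(0,T;H)}\lesssim\tau^s+K_N(v)^{s/(1+2s)},\tag{5}$$

where $\lesssim$ hides a constant depending on the data only. For instance, $u_0\in D(\partial\phi)$ and $f\in BV(0,T;H)$ give the rate $\tau^{1/2}+K_N(v)^{1/4}$. No strict convexity of $\phi$ or $\phi^*$ is needed, and the time-steps need not be related to each other.

The term $E_N^+$ was introduced in [13] because $J_N$ does not control the $H^1$ norm uniformly in the partition. Our second result shows that $J_N$ nevertheless suffices to recover the velocity.

> **(Filtering)** For $h\in[\tau,T]$, define $z\in H^{N+1}$ by
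> $$z^0=u_0,\qquad z^i+h\,\delta z^i=v^i\quad\text{for }i=1,\dots,N.\tag{6}$$
> Then $\widehat z$ satisfies (4) without the term $2K_N(v)$.

The filter uses neither $\phi$ nor $f$. With a suitable $h$, it gives strong $H^1$ convergence when only $J_N(v)$, rather than $K_N(v)$, tends to zero. For comparison, [13, Thm. 4.2] assumes weak precompactness in $H^1$ and concludes weak convergence of the unfiltered trajectories.

> **(Optimality)** Prescribe concave moduli of continuity for the initial datum and the forcing. On uniform partitions and for small values of $K_N$, the bound (4), minimized over $h$, is the worst-case error over the resulting class, up to absolute constants. No reconstruction from $v$, $u_0$, and the partition has a better worst-case order.

The precise statement is Theorem 5.2. In particular, both exponents in (5) are sharp. Finally, Theorem 6.1 identifies the Mosco limit of $K_N$, thereby extending the convergence theory from the zero level of the functional to all levels.

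## 2. The functional as an error measure

The continuous principle is due to *Brezis & Ekeland* [5] and *Nayroles* [9]. Its discrete version controls the uniform distance from the Euler solution [13, Cor. 5.2]. The only bound on velocities given there for general $\phi$, namely [13, (20)], has the right-hand side $2J_N(v)/\min_i\tau^i$. It degenerates under refinement, and it compares $v$ with the Euler solution rather than with $u$.

For the exact scheme (2) with constant steps and regular data, optimal error estimates go back to *Rulla* [11] and *Savaré* [12]. Estimates of order $1/2$ for velocities, and Besov regularity of that order for $u'$, belong to this line of work, and we claim no novelty for them in that setting. *Nochetto, Savaré & Verdi* [10] treat arbitrary partitions. They obtain uniform-in-time errors of order $\tau^{1/2}$ for $L^2$ forcing, and of order $\tau$ for $BV$ forcing and $u_0\in D(\partial\phi)$. Both orders are special cases of (24) below.

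More recently, *Antil, Kaltenbach & Kirk* [1] have expressed the Brezis-Ekeland gap as an error identity in terms of generalized Bregman divergences. Estimate (28) is a discrete bound of this type. Such divergences may vanish at distinct points, and the main work below is to pass from them to the $L^2$ error of the velocity. *Aubin-Frankowski, Sodini & Stefanelli* [2] extend the principle to metric spaces. They prove convergence, along subsequences, of minimizers of a penalized functional analogous to $E_N+J_N/h$.

We are not aware of an earlier estimate of $\widehat v'-u'$ in terms of $K_N(v)$ or $J_N(v)$ that holds for general convex $\phi$ uniformly in the partition, or of matching lower bounds.

Some of our tools are classical. The filter (6) is a discrete form of the exponential mollification in time used, among others, by *Landes* [7]. Measuring initial data through the Moreau-Yosida regularization follows the nonlinear interpolation theory of *D. Brézis* [3]. Inequality (13) is of the type introduced by *Ul'yanov* [14].

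### 2.1. Notation and basic facts

The letter $C$ denotes absolute constants. In particular, they do not depend on $H$, $\phi$, $T$, the data, or the partition.

Set $\eta=f-u'$. By [4, Thm. 3.6 and Lemme 3.3], problem (1) has a unique solution in $H^1(0,T;H)$, the function $\phi\circ u$ is absolutely continuous on $[0,T]$, and

$$(\phi\circ u)'=(\eta,u')\quad\text{a.e. in }(0,T).\tag{7}$$

For $x_1,x_2\in D(\phi)$ and $y_1,y_2\in D(\phi^*)$, the definition of $\Lambda$ gives

$$\Lambda(x_1,y_2)+\Lambda(x_2,y_1)=\Lambda(x_1,y_1)+\Lambda(x_2,y_2)+(y_1-y_2,x_1-x_2).\tag{8}$$

For a vector $v$, we write $\overline v$ for the function equal to $v^i$ on $(t^{i-1},t^i]$. The operator $P$ replaces a function on $(0,T)$ by its local means on the partition.

We set $u(t)=u(T)$ for $t>T$. Unless otherwise stated, $f$, $u'$, $\eta$, and piecewise constant functions are extended by zero outside $(0,T)$. The symbol $\|\cdot\|$ denotes the norm of $L^2(\mathbb R;H)$. For $g$ in this space, let

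$$\omega(g,h)=\sup_{|r|\le h}\|g(\cdot+r)-g\|,\qquad A_hg(t)=\frac1h\int_t^{t+h}g.$$

Then

$$\|g-A_hg\|\le\omega(g,h),\qquad h\|(A_hg)'\|\le\omega(g,h),\tag{9}$$

and the same holds for averages over $(t-h,t)$.

If $y\in H^1(0,T;H)$ is replaced on each interval of the partition by its mean, its left value, or its right value, the error in $L^2(0,T;H)$ is at most $\tau\|y'\|_{L^2(0,T;H)}$. Applying this to $A_\tau g$, and using that $I-P$ is an orthogonal projection, we get

$$\|g-Pg\|_{L^2(0,T;H)}\le2\,\omega(g,\tau).\tag{10}$$

## 3. Regularity in time

### 3.1. The modulus of the data

For $h>0$ and $g\in L^2(\mathbb R;H)$, define

$$\mu(h)=\sup_{x\in H}\left\{\phi(u_0)-\phi(x)-\frac{|x-u_0|^2}{2h}\right\},\qquad
\theta(g,h)=\int_h^\infty\frac{\omega(g,r)}{r^{3/2}}\,dr.\tag{11}$$

With $\|b\|_{BV}=|b(0)|+\operatorname{Var}b$, we set

$$\Theta(h)=\mu(h)^{1/2}+h^{1/2}\inf\big\{\|b\|_{BV}+\theta(g,h)\big\}.\tag{12}$$

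The infimum is over all $b\in BV([0,T];H)$ and $g\in L^2(\mathbb R;H)$ with $f=b+g$ a.e. in $(0,T)$.

**Lemma 3.1.** *The function $\Theta$ is finite and nondecreasing, $\Theta(h)/h^{1/2}$ is nonincreasing, and $\Theta(0+)=0$.*

**Proof.** The number $\phi(u_0)-\mu(h)$ is the Moreau-Yosida regularization of $\phi$ at $u_0$. Hence $\mu$ is finite, nonnegative, and nondecreasing, and $\mu(0+)=0$. Writing $x=u_0+hy$, convexity shows that $\mu(h)/h$ is nonincreasing.

Clearly $\theta(g,\cdot)$ is nonincreasing. On the other hand,
$$h^{1/2}\theta(g,h)=\int_1^\infty\omega(g,hr)\,r^{-3/2}\,dr$$
is finite and nondecreasing, and it tends to zero with $h$ by dominated convergence. $\square$

**Lemma 3.2.** *Let $g,q\in L^2(\mathbb R;H)$ and $0\le r\le h$. Then*

$$\omega(g,h)+\sup_{t\in\mathbb R}\|g\|_{L^2(t,t+h;H)}\le Ch^{1/2}\theta(g,h),\tag{13}$$

$$\left|\int_{\mathbb R}\big(g,q-q(\cdot+r)\big)\right|\le Ch\,\theta(g,h)\sup_{\rho\ge h}\frac{\omega(q,\rho)}{\rho^{1/2}}.\tag{14}$$

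**Proof.** We use the Fourier transform $\mathcal F$ in the complexification of $H$. Let $g_\rho$ be the part of $g$ with frequencies $|\lambda|\ge1/\rho$. For these frequencies, the mean of $|e^{i\lambda s}-1|^2$ over $s\in(0,\rho)$ is at least $2(1-\sin1)$. Thus $\|g_\rho\|\le C\omega(g,\rho)$. Moreover,

$$\min\{1,h|\lambda|\}=h\int_h^\infty 1_{\{|\lambda|\ge1/\rho\}}\,\frac{d\rho}{\rho^2}.$$

Since $|1-e^{i\lambda r}|\le2\min\{1,h|\lambda|\}$, the left-hand side of (14) is at most $2h\int_h^\infty\|g_\rho\|\,\|q_\rho\|\,\rho^{-2}d\rho$. This proves (14).

For $0<|\lambda|<1/h$, divide the displayed identity by $h|\lambda|$. The Cauchy-Schwarz inequality in $\lambda$ then gives

$$\|g-g_h\|_{L^\infty}\le C\int_{|\lambda|<1/h}|\mathcal Fg|\le C\int_h^\infty\|g_\rho\|\,\rho^{1/2}\,\frac{d\rho}{\rho^2}\le C\theta(g,h).$$

Together with $\|g_h\|\le C\omega(g,h)$ and $2\omega(g,h)\le h^{1/2}\theta(g,h)$, this proves (13). $\square$

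The zero extension of $b\in BV([0,T];H)$ satisfies $|b|\le\|b\|_{BV}$ and $\omega(b,h)^2\le6h\|b\|_{BV}^2$. Also,
$$\omega(g1_{(0,T)},h)\le\omega(g,h)+2\sup_t\|g\|_{L^2(t,t+h;H)}.$$
Hence (13) implies

$$\omega(f,h)+\sup_{t\in\mathbb R}\|f\|_{L^2(t,t+h;H)}\le C\Theta(h).\tag{15}$$

### 3.2. Translation estimates for the solution

**Proposition 3.3 (Regularity).** *For every $h>0$,*

$$\omega(u',h)+\omega(\eta,h)\le C\Theta(h),\tag{16}$$

$$\int_0^T\big(\eta(t)-\eta(t-h),u'(t)\big)\,dt\le C\Theta(h)^2,\tag{17}$$

$$\int_0^T\sup_{0\le r\le h}\Lambda\big(u(t+r),\eta(t)\big)\,dt\le Ch\,\Theta(h)^2.\tag{18}$$

**Proof.** For $S\in(0,T]$, let $u_S(t)=u(\min\{t,S\})$ and $p_S=u'1_{(0,S)}$. Define

$$X(h)=\sup_S\omega(p_S,h),\qquad Y(h)=\sup_{\rho\ge h}\frac{X(\rho)}{\rho^{1/2}}.$$

Both are finite, since $X\le2\|u'\|$. As $p_S(\cdot+h)$ vanishes on $(S-h,S)$, and $S$ is arbitrary,

$$\sup_{t\in\mathbb R}\|u'\|_{L^2(t,t+h;H)}\le X(h)\le h^{1/2}Y(h).\tag{19}$$

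*Step 1: the forcing.* For $0\le r\le h$, put $F_S(r)=\int_0^S(f,p_S-p_S(\cdot+r))$. We claim that

$$|F_S(r)|\le Ch^{1/2}\Theta(h)Y(h).\tag{20}$$

Split $f=b+g$ as in (12). On $(0,S)$ we have $p_S-p_S(\cdot+r)=-V'$, where $V=u_S(\cdot+r)-u_S$. Here $V(S)=0$, and $|V|\le hY(h)$ by (19). Integration by parts bounds the contribution of $b$ by $h\|b\|_{BV}Y(h)$.

The contribution of $g$ equals

$$\int_{\mathbb R}\big(g,p_S-p_S(\cdot+r)\big)+\int_{-r}^0\big(g,p_S(\cdot+r)\big).$$

By (13), (14), and (19), its absolute value is at most $Ch\,\theta(g,h)Y(h)$. Taking the infimum over splittings proves (20).

*Step 2: the initial layer.* Let $0<t\le\min\{h,T\}$ and $\ell=\phi(u_0)-\phi(u(t))$. From (7) and the definition of $\mu$,

$$\frac34\int_0^t|u'|^2-\int_0^t|f|^2\le\ell\le\mu(h)+\frac12\int_0^t|u'|^2.$$

Eliminating the velocity and using (15), we find

$$\phi(u_0)-\phi(u(t))\le3\mu(h)+2\int_0^t|f|^2\le C\Theta(h)^2.\tag{21}$$

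*Step 3: an identity for translations.* For a.e. $t\in(0,S)$,

$$\Lambda\big(u_S(t+h),\eta(t)\big)=\phi(u_S(t+h))-\phi(u(t))-\int_0^h\big(\eta(t),p_S(t+r)\big)\,dr.$$

Integrate over $(0,S)$ and use (7) together with

$$\int_0^S\big(\eta,p_S-p_S(\cdot+r)\big)=F_S(r)-\frac12\|p_S(\cdot+r)-p_S\|^2.$$

The result is

$$\begin{aligned}
&\int_0^S\Lambda\big(u_S(t+h),\eta(t)\big)\,dt+\frac12\int_0^h\|p_S(\cdot+r)-p_S\|^2\,dr\\
&\qquad=\int_0^h\big(\phi(u_0)-\phi(u_S(r))+F_S(r)\big)\,dr.
\end{aligned}\tag{22}$$

The function $n(r)=\|p_S(\cdot+r)-p_S\|$ satisfies $n(r)\le n(s)+n(|r-s|)$. Averaging over $s\in(0,h)$ gives $\omega(p_S,h)^2\le9h^{-1}\int_0^hn^2$. With $\vartheta(h)=\Theta(h)/h^{1/2}$, relations (20)–(22) therefore yield

$$\frac{X(h)^2}h\le C\vartheta(h)^2+C\vartheta(h)Y(h)\qquad\text{for all }h>0.$$

The right-hand side is nonincreasing in $h$, so it also bounds $Y(h)^2$. Consequently $Y\le C\vartheta$, and (16) follows with the help of (15).

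The left-hand side of (17) equals $\int_0^T(\eta,u'-u'(\cdot+h))\le F_T(h)$. Thus (17) follows from (20).

*Step 4: the supremum in (18).* For a.e. $t$, the function $r\mapsto\Lambda(u(t+r),\eta(t))$ is absolutely continuous, with derivative $(\eta(t+r)-\eta(t),u'(t+r))$. This derivative vanishes for $t+r>T$. For a.e. $r$ with $t+r<T$, monotonicity of $\partial\phi$ gives $(\eta(t+r)-\eta(t),A_ru'(t))\ge0$. In both cases the derivative is at least

$$-|\eta(t+r)-\eta(t)|\;|u'(t+r)-A_ru'(t)|.$$

Since $\|u'(\cdot+r)-A_ru'\|\le\omega(u',r)$, the left-hand side of (18) is at most

$$\int_0^T\Lambda\big(u(t+h),\eta(t)\big)\,dt+h\,\omega(\eta,h)\,\omega(u',h).$$

Now apply (16), and (20)–(22) with $S=T$. $\square$

## 4. Convergence

In this section the values $f^i$ are arbitrary. We set $d=\overline f-Pf$, so that $d=0$ for local means. Given $v\in H^{N+1}$ with $J_N(v)<\infty$ and $h\in[\tau,T]$, let

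$$R=\Theta(h)^2+\frac{J_N(v)+\|d\|_{L^1(0,T;H)}^2}h+\|d\|^2.\tag{23}$$

**Theorem 4.1 (Error estimate).** *For every partition, every $v$ with $J_N(v)<\infty$, and every $h\in[\tau,T]$,*

$$\|\widehat v-u\|_{C([0,T];H)}^2\le ChR,\tag{24}$$

$$\|\widehat v'-u'\|^2\le2E_N(v)+CR.\tag{25}$$

**Theorem 4.2 (Filtering).** *Under the same assumptions, the vector $z$ defined by (6) satisfies*

$$\|\widehat z'-u'\|^2\le CR.\tag{26}$$

These estimates contain [13, Thm. 4.1]. For a sequence of partitions, we write $\tau_n,P_n,J_n,E_n,K_n,d_n$ for the objects attached to the $n$-th one.

**Corollary 4.3 (Convergence).** *Assume that $\tau_n\to0$, $\overline f_n\to f$ in $L^2(0,T;H)$, and $J_n(v_n)\to0$. Let $z_n$ be given by (6) with*
$$h_n=\max\big\{\tau_n,\ \big(J_n(v_n)+\|d_n\|_{L^1}^2\big)^{1/2}\big\}.$$
*Then $\widehat z_n\to u$ strongly in $H^1(0,T;H)$. If also $\limsup_nE_n(v_n)\le0$, then $\widehat v_n\to u$ strongly in $H^1(0,T;H)$.*

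Indeed, $d_n\to0$ in $L^2$ and $h_n\to0$, so that $R\to0$ by Lemma 3.1.

### 4.1. Comparison with the nodal values

Both theorems rest on the same three inequalities. Define

$$U^i=u(t^i),\qquad w=v-U,\qquad a^i=A_hu'(t^i)=\frac{u(t^i+h)-u(t^i)}h\qquad(i=0,\dots,N).$$

Let $\zeta(t)=h^{-1}\int_{t-h}^t\eta$, and let $\underline\zeta$ be equal to $\zeta(t^{i-1})$ on $(t^{i-1},t^i]$. Note that $\zeta(0)=0$. Since $\tau\le h$, Subsection 2.1, (15), and (16) give

$$\|\overline f-f\|+\|\overline a-u'\|+\|\underline\zeta-\eta\|+h\|\widehat a'\|+h\|\zeta'\|+h^{1/2}|a^0|\le CR^{1/2}.\tag{27}$$

For the last term we used $h|a^0|^2\le\int_0^h|u'|^2\le\omega(u',h)^2$.

**Lemma 4.4.** *For every $x\in D(\phi)$,*

$$\max_{0\le i\le N}|w^i|^2+\int_0^T\big(\Lambda(\overline v,\eta)+\Lambda(\overline U,\overline\xi)\big)\le ChR,\tag{28}$$

$$\int_0^T(\overline\xi-\eta,\overline a)\le CR,\tag{29}$$

$$\int_0^T(\underline\zeta,\widehat v'-u')+\big(\zeta(T),x-v^N\big)\le\phi(x)-\phi(u(T))+CR.\tag{30}$$

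**Proof.** We have $\widehat U'=Pu'$, hence $\overline\xi-P\eta=d-\widehat w'$. As $\overline w$ is piecewise constant, for $j=0,\dots,N$,

$$\int_0^{t^j}(\overline\xi-\eta,\overline w)=\int_0^{t^j}(d-\widehat w',\overline w)\le\|d\|_{L^1}\max_i|w^i|+\frac12|w^0|^2-\frac12|w^j|^2.$$

By (8), it follows that

$$\frac12|w^j|^2+\int_0^{t^j}\big(\Lambda(\overline v,\eta)+\Lambda(\overline U,\overline\xi)\big)\le J_N(v)+\int_0^T\Lambda(\overline U,\eta)+\|d\|_{L^1}\max_i|w^i|.$$

The integral on the right is at most $Ch\Theta(h)^2$ by (18). Taking the maximum over $j$ and using Young's inequality, we obtain (28).

Next, for a.e. $t\in(t^{i-1},t^i)$, identity (8) gives

$$h\big(\xi^i-\eta(t),a^i\big)\le\Lambda(U^i,\xi^i)+\Lambda\big(u(t^i+h),\eta(t)\big).$$

Here $t^i+h\in[t,t+2h]$, and $\Theta(2h)^2\le2\Theta(h)^2$. Hence (29) follows from (28) and (18).

To prove (30), extend $\overline v$ by $x$ and $\overline U$ by $u(T)$ on $(T,\infty)$. Set $\overline w=\overline v-\overline U$ and $\psi=\phi(\overline v)-\phi(\overline U)$ on $(0,\infty)$. Expanding $\Lambda$ and dropping two nonpositive terms, we get, for a.e. $t\in(0,T)$,

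$$\big(\eta(t),\overline w(t+h)-\overline w(t)\big)\le\psi(t+h)-\psi(t)+\Lambda\big(\overline v(t),\eta(t)\big)+\Lambda\big(\overline U(t+h),\eta(t)\big).$$

Integrate over $(0,T)$ and divide by $h$. The function $\overline w$ jumps by $w^i-w^{i-1}$ at $t^{i-1}$ for $i=2,\dots,N$, and by $x-v^N$ at $T$. The left-hand side thus becomes

$$\sum_{i=2}^N\big(\zeta(t^{i-1}),w^i-w^{i-1}\big)+\big(\zeta(T),x-v^N\big).$$

Since $\zeta(0)=0$ and $\widehat w'=P(\widehat v'-u')$, this is the left-hand side of (30).

On the right, the two terms containing $\Lambda$ contribute at most $CR$, by (28) and by (18) with $2h$ in place of $h$. The terms containing $\psi$ give

$$\phi(x)-\phi(u(T))-\frac1h\int_0^h\psi.$$

Finally, $-\psi\le\Lambda(\overline U,\eta)+|\eta|\,|\overline w|$ on $(0,h)\subset(0,T)$, and $\int_0^h|\eta|^2\le\omega(\eta,h)^2$. By (16), (18), and (28),

$$-\frac1h\int_0^h\psi\le C\Theta(h)^2+h^{-1/2}\omega(\eta,h)\max_i|w^i|\le CR.\qquad\square$$

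### 4.2. Proof of Theorem 4.1

The function $\widehat U-u$ vanishes at the nodes. By (10) and (16),
$$|\widehat U-u|\le\tau^{1/2}\|Pu'-u'\|\le Ch^{1/2}\Theta(h).$$
Together with (28), this gives (24).

Let $D=\|\widehat v'-u'\|$. From

$$\widehat v'-u'=(\overline f-f)-(\overline\xi-\eta)$$

and (27), we obtain $\|\overline\xi-\eta\|\le D+CR^{1/2}$ and

$$D^2\le CR^{1/2}D-\int_0^T(\overline\xi-\eta,\widehat v'-u').$$

The definition of $E_N$ and the chain rule (7) yield

$$\begin{aligned}
-\int_0^T(\overline\xi-\eta,\widehat v'-u')={}&E_N(v)+\int_0^T(\overline\xi-\eta,u')\\
&+\left[\int_0^T(\eta,\widehat v'-u')-\phi(v^N)+\phi(u(T))\right].
\end{aligned}$$

By (29), the first integral on the right is at most $CR+\|\overline\xi-\eta\|\,\|u'-\overline a\|$. By (30) with $x=v^N$, the bracket is at most $CR+\|\eta-\underline\zeta\|\,D$. Using (27) again,

$$D^2\le E_N(v)+CR+CR^{1/2}D.$$

Young's inequality gives (25). $\square$

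### 4.3. Proof of Theorem 4.2

Set $q^i=(v^i-z^i)/h$ for $i=0,\dots,N$. Then $\widehat z'=\overline q$ and $\widehat v'=\overline q+h\widehat q'$.

The point $z^i=(\tau^iv^i+hz^{i-1})/(\tau^i+h)$ is a convex combination of $v^i$ and $z^{i-1}$. Hence $z^i\in D(\phi)$ and

$$h\big(\phi(z^i)-\phi(z^{i-1})\big)\le\tau^i\big(\phi(v^i)-\phi(z^i)\big)\le\tau^i\big(\Lambda(v^i,\xi^i)+h(\xi^i,q^i)\big).$$

The second inequality is just $\Lambda(z^i,\xi^i)\ge0$. Summing over $i$, we obtain a substitute for the bound on $E_N$:

$$-\int_0^T(\overline\xi,\overline q)\le\phi(u_0)-\phi(z^N)+\frac{J_N(v)}h.\tag{31}$$

Now take $x=z^N=v^N-hq^N$ in (30). Since $\zeta(0)=0$, summation by parts gives

$$\int_0^T(\underline\zeta,\widehat q')-\big(\zeta(T),q^N\big)=-\int_0^T(\zeta',\overline q).$$

The left-hand side of (30) therefore equals

$$\int_0^T(\underline\zeta-h\zeta',\overline q-u')-h\int_0^T(\zeta',u').$$

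As $h\zeta'=\eta-\eta(\cdot-h)$, we have $h\int_0^T(\zeta',u')\le CR$ by (17). By (27), the function $\underline\zeta-h\zeta'$ is within $CR^{1/2}$ of $\eta$ in $L^2$. Using (7), we conclude that

$$\int_0^T(\eta,\overline q)\le\phi(z^N)-\phi(u_0)+CR+CR^{1/2}\|\overline q-u'\|.\tag{32}$$

Let $c=q-a$, so that $\|\overline q-u'\|\le\|\overline c\|+CR^{1/2}$. When we add (29), (31), and (32), the energies cancel and

$$\int_0^T(\eta-\overline\xi,\overline c)\le CR+CR^{1/2}\|\overline c\|.$$

On the other hand,

$$\eta-\overline\xi=\overline c+h\widehat c'+\big(f-\overline f+\overline a-u'+h\widehat a'\big).$$

The term in parentheses has norm at most $CR^{1/2}$ by (27). Moreover,

$$h\int_0^T(\widehat c',\overline c)\ge-\frac h2|c^0|^2\ge-\frac{|v^0-u_0|^2}h-h|a^0|^2\ge-CR.$$

Thus $\|\overline c\|^2\le CR+CR^{1/2}\|\overline c\|$, and (26) follows. $\square$

## 5. Error control and optimality

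Throughout this section, the $f^i$ are the local means of $f$.

### 5.1. Explicit rates

**Corollary 5.1 (Rates).** *Assume that $\Theta(h)\le Mh^s$ on $(0,T]$, with $0<s\le1/2$. Then, on every partition and with constants depending only on $M$ and $T$,*

$$\begin{aligned}
\|\widehat v-u\|_{C([0,T];H)}&\lesssim\tau^{1/2+s}+J_N(v)^{1/2},\\
\|\widehat v-u\|_{H^1(0,T;H)}&\lesssim\tau^s+K_N(v)^{s/(1+2s)}&&\text{if }K_N(v)\le1,\\
\|\widehat z-u\|_{H^1(0,T;H)}&\lesssim\tau^s+J_N(v)^{s/(1+2s)}&&\text{if }J_N(v)\le1,
\end{aligned}$$

*where $z$ is given by (6) with $h=\max\{\tau,TJ_N(v)^{1/(1+2s)}\}$.*

**Proof.** Take $h=\tau$ in (24), and the stated value of $h$ in (25) and (26). $\square$

The hypothesis can be checked directly from (11) and (12).

- For $s<1/2$, it holds if $\mu(h)=O(h^{2s})$ and $f\in B^s_{2,\infty}$. The latter means that $f$ has an extension $g\in L^2(\mathbb R;H)$ with $\omega(g,r)=O(r^s)$.
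- For $s=1/2$, it holds if $u_0\in D(\partial\phi)$ and $f\in BV+B^{1/2}_{2,1}$. Indeed, $\mu(h)\le h|y|^2/2$ for every $y\in\partial\phi(u_0)$, and $g\in B^{1/2}_{2,1}$ means $\theta(g,0+)<\infty$.

For general data, the Euler solution has velocity error at most $C\Theta(\tau)$ and uniform error at most $C\tau^{1/2}\Theta(\tau)$, on every partition.

### 5.2. Lower bounds

Let $T=1$. Let $m,\sigma:[0,\infty)\to[0,\infty)$ be continuous, concave, nondecreasing, and zero at the origin. Assume that $\sigma$ is bounded and that $m$ and $\sigma$ are not both identically zero.

Denote by $\mathcal C(m,\sigma)$ the class of all data $(H,\phi,u_0,f)$ such that $\mu\le m$ and $f$ has an extension $g\in L^2(\mathbb R;H)$ with $\omega(g,\cdot)\le\sigma$. On this class,

$$\Theta(h)\le\Theta_*(h):=m(h)^{1/2}+h^{1/2}\int_h^\infty\frac{\sigma(r)}{r^{3/2}}\,dr.$$

**Theorem 5.2 (Optimality).** *Consider the uniform partition with step $\tau=1/N$. Let $0\le\varepsilon\le\Theta_*(1)^2$ and*

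$$\mathcal E=\min_{\tau\le h\le1}\left(\frac\varepsilon h+\Theta_*(h)^2\right).$$

1. *For all data in $\mathcal C(m,\sigma)$, the bound $K_N(v)\le\varepsilon$ implies $\|\widehat v'-u'\|^2\le C\mathcal E$. The weaker bound $J_N(v)\le\varepsilon$ implies $\|\widehat z'-u'\|^2\le C\mathcal E$, where $z$ is computed with a minimizing $h$.*
2. *There are two sets of data in $\mathcal C(m,\sigma)$, both with $H=\mathbb R$ and $u_0=0$, and a single vector $v$ with $K_N(v)\le\varepsilon$ for both, such that the derivatives of the two solutions of (1) are at squared $L^2$ distance at least $\mathcal E/C$.*

By the triangle inequality, any reconstruction of the velocity from $v$, $u_0$, and the partition has squared error at least $\mathcal E/(4C)$ for one of these two problems.

**Proof.** Part 1 follows from Theorems 4.1 and 4.2, since $\varepsilon\le\mathcal E$.

For part 2, take $h=\tau$ if $\varepsilon\le\tau\Theta_*(\tau)^2$. Otherwise, choose $h\in(\tau,1]$ with $h\Theta_*(h)^2=\varepsilon$. In both cases $\mathcal E\le2\Theta_*(h)^2$. Set

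$$\alpha=\frac{\Theta_*(h)}{32\,h^{1/2}},\qquad\kappa=\frac{\alpha h}2.$$

For $\gamma\in\{1/2,1\}$, we construct data in $\mathcal C(m,\sigma)$ whose solution is $u_\gamma(t)=\min\{\gamma\alpha t,\kappa\}$.

*Case A: $m(h)^{1/2}\ge\Theta_*(h)/2$.* Take $\phi(x)=\gamma\alpha(\kappa-x)^+$ and $f=0$. The solution is $u_\gamma$. By the concavity and monotonicity of $m$,

$$\mu(r)\le\min\{\alpha^2r/2,\ \alpha\kappa\}=\frac{\alpha^2}2\min\{r,h\}\le m(h)\min\{r/h,1\}\le m(r).$$

*Case B: $m(h)^{1/2}<\Theta_*(h)/2$.* Since $\sigma$ is concave and bounded,

$$\sigma(r)=\int_{(0,\infty)}\min\{1,r/s\}\,d\nu(s),$$

where $d\nu=-s\,d\sigma'$ is a finite nonnegative measure. Let $\beta(t)=\min\{1,(2-|t|)^+\}$ and $s_h=\max\{s,h\}$, and define

$$G(t)=\int_{(0,\infty)}s_h^{-1/2}\,\beta(t/s_h)\,d\nu(s).$$

Then $G\ge0$, and $G$ is constant on $[0,h]$. As $\|\beta\|\le2$ and $\|\beta'\|\le2$, Minkowski's inequality gives $G\in L^2(\mathbb R)$ and $\omega(G,r)\le4\sigma(r)$. Furthermore, $\int_h^\infty\min\{1,r/s\}\,r^{-3/2}dr\le4s_h^{-1/2}$, so that

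$$G(0)\ge\frac14\int_h^\infty\frac{\sigma(r)}{r^{3/2}}\,dr\ge\frac{\Theta_*(h)}{8h^{1/2}}=4\alpha.$$

Let $\phi$ be the indicator function of $(-\infty,\kappa]$, and let $f$ be the restriction of $g=\gamma\alpha G/G(0)$. Then $\mu=0$ and $\omega(g,\cdot)\le\sigma$. Since $f\ge0$ and $f=\gamma\alpha$ on $[0,h]$, the solution is again $u_\gamma$.

In both cases,

$$\|u_1'-u_{1/2}'\|^2=\frac{\alpha^2h}4\ge\frac{\mathcal E}C.$$

It remains to choose $v$. If $h=\tau$, take $v=(0,\kappa,\dots,\kappa)$. Then $\xi^1=-\alpha/2$ in Case A and $\xi^1=(\gamma-1/2)\alpha$ in Case B, while $\xi^i=f^i$ for $i\ge2$. All these values belong to $\partial\phi(\kappa)$. Thus $v$ solves (2) for both values of $\gamma$, and $K_N(v)=0$.

If $h>\tau$, take $v=(\kappa,\dots,\kappa)$. Then $\xi^i=f^i\in\partial\phi(\kappa)$ for all $i$, and $E_N(v)=\phi(\kappa)-\phi(0)\le0$. Hence
$$K_N(v)=\frac{\kappa^2}2\le h\Theta_*(h)^2=\varepsilon.\qquad\square$$

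Choosing $m(h)=h^{2s}$ and $\sigma=0$ shows that both exponents in (5) are sharp for every $s\in(0,1/2]$. For $s<1/2$, the same follows from $m=0$ and $\sigma(r)=\min\{r,1\}^s$.

At $s=1/2$, the latter choice gives $\Theta_*(h)=h^{1/2}(2+\log(1/h))$ for $h\le1$. The worst-case velocity error of the Euler scheme for forcing in $B^{1/2}_{2,\infty}$ therefore carries a logarithmic factor, which is absent for $BV$ forcing.

### 5.3. Smooth data

Further smoothness does not improve the exponent $1/4$ of $K_N$. Consider the heat equation in $H=L^2(0,\pi)$ with homogeneous Dirichlet conditions. Let $e_k$ be the normalized eigenfunctions, with eigenvalues $k^2$, and take $f=0$ and $u_0=e_1$.

For $k\ge2$, let $v$ be generated by the Euler recursion from

$$v^0=(1-k^{-2})e_1+k^{-2}e_k.$$

By convexity, $E_N(v)\le\phi(v^0)-\phi(u_0)\le0$. Thus $K_N(v)=\frac12|v^0-u_0|^2=k^{-4}$. As $\tau\to0$, the $e_k$-component of $\widehat v'$ converges in $L^2$ to $-e^{-k^2t}$, while that of $u'$ is zero. Therefore

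$$\liminf_{\tau\to0}\|\widehat v'-u'\|^2\ge\frac{1-e^{-2k^2T}}2\,K_N(v)^{1/2}.$$

Letting $k\to\infty$ rules out every exponent larger than $1/4$, even for this single analytic solution.

## 6. Convergence of the functionals

For $y\in H^1(0,T;H)$, define the continuous counterpart of $K_N$ by

$$K(y)=\left(\phi(y(T))-\phi(u_0)-\int_0^T(f-y',y')\right)^++\int_0^T\Lambda(y,f-y')+\frac12|y(0)-u_0|^2.$$

We show that $K_n\to K$ in the sense of *Mosco* [8]. The lower bound is essentially contained in the proof of [13, Thm. 4.1]. For the upper bound, interpolation alone does not suffice, since $f_n^i-\delta v_n^i$ may leave $D(\phi^*)$. We correct this by a convex combination with an Euler solution.

**Theorem 6.1 (Mosco convergence).** *Assume that $\tau_n\to0$ and $\overline f_n\to f$ in $L^2(0,T;H)$.*

1. *If $\widehat v_n\to y$ weakly in $H^1(0,T;H)$, then $K(y)\le\liminf_nK_n(v_n)$.*
2. *For every $y\in H^1(0,T;H)$, there are $v_n$ with $\widehat v_n\to y$ strongly in $H^1(0,T;H)$ and $K_n(v_n)\to K(y)$.*

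**Proof.** In part 1, $\overline v_n\to y$ and $\overline\xi_n\to f-y'$ weakly in $L^2$, and the endpoint values converge weakly in $H$. We have

$$J_n(v_n)\ge\int_0^T\big(\phi(\overline v_n)+\phi^*(\overline\xi_n)-(\overline f_n,\overline v_n)\big)+\frac12|\widehat v_n(T)|^2-(v_n^0,u_0)+\frac12|u_0|^2.$$

Each term on the right is lower semicontinuous under these convergences, and so is $E_n(v_n)^+$. The limiting terms add up to $K(y)$.

For part 2, we may assume that $K(y)<\infty$, since otherwise nodal interpolation and part 1 suffice. With $\chi=f-y'$, the functions $\phi(y)$ and $\phi^*(\chi)$ are then integrable, and $y(T)\in D(\phi)$.

Extend $y$ by $y(T)$. As $r\to0$, we have $A_ry\to y$ in $H^1(0,T;H)$, and $A_ry(T)=y(T)$. Moreover, $\phi(A_ry)\le A_r(\phi\circ y)$, where the right-hand side is continuous and converges to $\phi\circ y$ in $L^1(0,T)$. Taking nodal values of $A_ry$ and using a diagonal argument, we obtain vectors $x_n$ with

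$$\widehat x_n\to y\ \text{ in }H^1(0,T;H),\qquad\widehat x_n(T)=y(T),\qquad\limsup_n\int_0^T\phi(\overline x_n)\le\int_0^T\phi(y).$$

Let $\overline\chi_n=P_n\chi$. Then $\int_0^T\phi^*(\overline\chi_n)\le\int_0^T\phi^*(\chi)$ by Jensen's inequality, and

$$\overline\varrho_n:=\overline f_n-\widehat x_n'-\overline\chi_n\to0\quad\text{in }L^2(0,T;H).$$

Choose $\varepsilon_n\in(0,1)$ with $\varepsilon_n\to0$ and $\|\overline\varrho_n\|/\varepsilon_n\to0$. Let $e_n$ solve the Euler scheme

$$e_n^0=u_0,\qquad\pi_n^i:=f_n^i+\frac{1-\varepsilon_n}{\varepsilon_n}\,\varrho_n^i-\delta e_n^i\in\partial\phi(e_n^i).$$

Its forcing converges to $f$ in $L^2$, so $\widehat e_n\to u$ in $H^1$ by Corollary 4.3. Consequently, both

$$\int_0^T\big(\phi(\overline e_n)+\phi^*(\overline\pi_n)\big)=\int_0^T(\overline e_n,\overline\pi_n)\qquad\text{and}\qquad\phi(\widehat e_n(T))\le\phi(u_0)+\int_0^T(\overline\pi_n,\widehat e_n')$$

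are bounded above.

Set $v_n=(1-\varepsilon_n)x_n+\varepsilon_ne_n$. Then $\widehat v_n\to y$ strongly in $H^1$, and the residual cancels exactly:

$$f_n^i-\delta v_n^i=(1-\varepsilon_n)\chi_n^i+\varepsilon_n\pi_n^i.$$

Convexity of $\phi$ and $\phi^*$ gives

$$\limsup_n\int_0^T\big(\phi(\overline v_n)+\phi^*(\overline\xi_n)\big)\le\int_0^T\big(\phi(y)+\phi^*(\chi)\big),\qquad\limsup_n\phi(\widehat v_n(T))\le\phi(y(T)).$$

The remaining terms in (3) pass to the limit by strong convergence. Hence $\limsup_nK_n(v_n)\le K(y)$, and part 1 completes the proof. $\square$

For background on variational convergence and its consequences for minimization problems, see [6].

## References

[1] H. Antil, A. Kaltenbach, K. L. A. Kirk: Duality-based a posteriori error identities for subgradient flows based on the Brézis-Ekeland-Nayroles principle, arXiv:2608.17845 (2026).

[2] P.-C. Aubin-Frankowski, G. E. Sodini, U. Stefanelli: The Brezis-Ekeland-Nayroles principle in metric spaces: time-continuous setting, arXiv:2606.14432 (2026).

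[3] D. Brézis: Classes d'interpolation associées à un opérateur monotone, C. R. Acad. Sci., Paris, Sér. A 276 (1973) 1553–1556.

[4] H. Brezis: Opérateurs Maximaux Monotones et Semi-Groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam (1973).

[5] H. Brezis, I. Ekeland: Un principe variationnel associé à certaines équations paraboliques, C. R. Acad. Sci., Paris, Sér. A 282 (1976) 971–974 and 1197–1198.

[6] G. Dal Maso: An Introduction to Γ-convergence, Birkhäuser, Basel (1993).

[7] R. Landes: On the existence of weak solutions for quasilinear parabolic initial-boundary value problems, Proc. R. Soc. Edinb., Sect. A 89 (1981) 217–237.

[8] U. Mosco: Convergence of convex sets and of solutions of variational inequalities, Adv. Math. 3 (1969) 510–585.

[9] B. Nayroles: Deux théorèmes de minimum pour certains systèmes dissipatifs, C. R. Acad. Sci., Paris, Sér. A 282 (1976) 1035–1038.

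[10] R. H. Nochetto, G. Savaré, C. Verdi: A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations, Commun. Pure Appl. Math. 53 (2000) 525–589.

[11] J. Rulla: Error analysis for implicit approximations to solutions to Cauchy problems, SIAM J. Numer. Anal. 33 (1996) 68–87.

[12] G. Savaré: Weak solutions and maximal regularity for abstract evolution inequalities, Adv. Math. Sci. Appl. 6 (1996) 377–418.

[13] U. Stefanelli: The discrete Brezis-Ekeland principle, J. Convex Analysis 16 (2009) 71–87.

[14] P. L. Ul'yanov: The imbedding of certain function classes $H_p^\omega$, Math. USSR-Izv. 2 (1968) 601–637.
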